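# THE COMMUNICATION COST OF SPARSE COVARIANCE ESTIMATION OVER NETWORKS UNDER HEAVY-TAILED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many bits a network of agents must transmit to estimate a sparse covariance matrix from samples with only $p>2$ finite moments. The answer is the value of an explicit rent-or-buy network design problem, and it does not depend on the sparsity level. Up to logarithmic factors in the bits and the accuracy, a simple protocol attains this value and no interactive protocol improves on it. The characterization holds on every connected network when $p\ge4$, and for every $p>2$ on vertex-transitive networks and networks of small diameter. In high dimensions with four moments, it shows that shipping raw data is optimal. With fewer moments, the data can be compressed polynomially, and the cost on a $D$-dimensional grid has a phase transition at $p=(4D+4)/(2D+1)$. The lower bound rests on a new data processing inequality for nested partitions of a network.

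## 1 INTRODUCTION

A $d\times d$ covariance matrix with $s$ nonzero entries can be estimated from $N\ll d$ samples with Frobenius error of order $\sqrt{s\log d/N}$ (Bickel & Levina, 2008). Huber-type estimators retain this rate under four moments. With $2<p<4$ moments, the entrywise rate slows to about $N^{-(1-2/p)}$ (Avella-Medina et al., 2018; Ke et al., 2019).

Anonymous (n.d.) brings this problem to a network of $m$ agents that hold $n$ samples each. Motivated in part by limited bandwidth, that work avoids exchanging samples and reaches the oracle rate $\sqrt{s/N}$ by gradient tracking. However, every iteration sends a dense $d\times d$ matrix over every link. When $N\ll d$, one such message is larger than the entire dataset. It is therefore natural to ask how much communication the problem requires, and how the answer depends on sparsity, tails and topology.

Our main contributions are the following.

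- **A protocol for all tails.** We estimate products of different magnitudes from different numbers of agents. Typical values are collected nearby, and only rare large values travel far. The cost of the protocol is a rent-or-buy functional of the graph.

- **A matching lower bound.** Every interactive protocol must pay this functional, for every sparsity level $2d\le s\le d^2$. Under four moments, the two bounds match on every connected network and for every $n$. Below four moments, they differ only in the order of a minimum and a supremum, which is immaterial on the network families named above. To our knowledge, no matching bounds were known for this problem with $n<d$, even for Gaussian data on a star.

- **Two phase transitions.** When $N\le d$ and $p\ge4$, attaining the centralized rate costs as much as gathering a $1/\mathrm{polylog}$ fraction of the raw data. Polynomial savings begin at $p<4$. On a $D$-dimensional grid with $p\le(4D+4)/(2D+1)$, the cost falls to that of carrying a single observation across the network.

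## 2 RELATED WORK

**Communication lower bounds.** Braverman et al. (2016) prove tight bounds for sparse mean estimation through a distributed data processing inequality, building on the rectangle arguments of Bar-Yossef et al. (2004). Han et al. (2018) and Acharya et al. (2023) use sub-Gaussian concentration to limit what a message reveals about many parameters. The closest work is Dagan & Shamir (2018), which extends Shamir (2014). They show that finding one Gaussian pair with correlation $\rho$ takes $\widetilde\Omega(d^2/(n\rho^2))$ broadcast bits when $n\ge Cd^6$ and $n\rho^2$ is small. They leave the precise range of such bounds open. We borrow the rectangle property, the concentration step and the truncation of likelihood ratios from these works. Their inequalities use one fixed division into players, whereas ours uses a hierarchy of divisions.

**Network topology.** Chattopadhyay et al. (2014) and Chattopadhyay & Rudra (2015) relate worst-case function computation to Steiner trees and medians, using cuts and metric embeddings. Xu & Raginsky (2017) bound the Bayes risk of decentralized estimation over noisy channels. In our problem a protocol also chooses which agents to consult. The rent-or-buy objective comes from network design (Karger & Minkoff, 2000; Swamy & Kumar, 2004). We analyze it by ball growing and hierarchical decomposition (Leighton & Rao, 1999; Bartal, 1996; Awerbuch & Azar, 1997).

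**Distributed covariance estimation.** Rahmani et al. (2025) and Tan & Han (2026) study agents that hold different features, and the latter show that sparsity reduces communication in that model. We study agents that hold different samples. Our estimator combines Huber truncation with the sample allocation idea of multilevel Monte Carlo (Giles, 2008).

## 3 PROBLEM FORMULATION

Each of $m\ge2$ agents holds $n$ independent copies of a random vector $\mathbf x\in\mathbb R^d$, where $d\ge2$. Put $N=mn$ and $L=\log(Nd)$.

**Assumption 1.** *The agents are the vertices of a known connected graph $\mathcal G=(\mathcal V,\mathcal E)$. A protocol runs for $T$ synchronous rounds. In each round, each agent sends either one bit or nothing on each of its links. Its choice may depend on its samples, everything it has received, and shared randomness. At the end, an agent specified by the protocol outputs $\widehat{\boldsymbol\Sigma}$.*

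**Assumption 2.** *The vector $\mathbf x$ has mean zero, and $\mathrm E|x_k|^p\le1$ for all $k$, where $p>2$. Its covariance $\boldsymbol\Sigma^\star$ has at most $s$ nonzero entries, where $2d\le s\le d^2$.*

The *cost* of a protocol is the expected total number of transmitted bits, maximized over the distributions in Assumption 2.

A distribution is *sign-symmetric* if $(x_k,x_l)$ and $(-x_k,x_l)$ have the same law whenever $k\ne l$ and $\Sigma^\star_{kl}=0$. All centered elliptical distributions are sign-symmetric. We assume this property only in Theorem 2(b).

**Definition 1** (Gathering cost). For $v\in\mathcal V$, an integer $1\le K\le m$, and $w>0$, let

$$\mathcal R_v(K,w)=\min_{\mathcal T,\mathcal A}\Big\{d^2(|\mathcal T|-1)+w\sum_{i\in\mathcal A}\operatorname{dist}(i,\mathcal T)\Big\},$$

where $\mathcal T$ ranges over connected vertex sets containing $v$, and $\mathcal A$ over sets of $K$ agents.

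In words, $K$ agents each ship $w$ numbers to a backbone $\mathcal T$, along which $d\times d$ matrices are added.

Let $\varepsilon_N=N^{-\min\{1/2,\,1-2/p\}}$ denote the centralized entrywise rate, without logarithms. Fix a target accuracy $\varepsilon\in[\varepsilon_N,1]$ and put $t_*=\varepsilon^{-1/(p-2)}$. Coordinates of magnitude about $t$ occur with frequency at most $t^{-p}$, and their products contribute variance up to $t^{4-p}$. Accordingly, for $1\le t\le t_*$, define

$$K(t)=\Big\lceil\frac{t^{4-p}}{n\varepsilon^2}\Big\rceil,\qquad w(t)=nd\,t^{-p}.$$

Since $\varepsilon^{-2}\le N$ and $t_*^{4-p}\varepsilon^{-2}=t_*^p\le N$, we have $K(t)\le m$. Our upper and lower bounds are expressed through

$$\overline{\mathcal C}(\varepsilon)=\min_v\sup_{1\le t\le t_*}\mathcal R_v\big(K(t),w(t)\big),\qquad \underline{\mathcal C}(\varepsilon)=\sup_{1\le t\le t_*}\min_v\mathcal R_v\big(K(t),w(t)\big).$$

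## 4 WARM-UP: MULTILEVEL ROBUST COVARIANCE ESTIMATION

We first describe the estimator without reference to the network.

**Multilevel estimator.** Round and truncate each coordinate by

$$\bar x_k=\varepsilon\operatorname{sign}(x_k)\lfloor|x_k|/\varepsilon\rfloor\,\mathbf 1\{|x_k|\le t_*\}.$$

The *level* of the product $\bar x_k\bar x_l$ is $\lfloor\log_2\max\{1,\min(|\bar x_k|,|\bar x_l|)\}\rfloor$. It lies in $\{0,\dots,J\}$, where $J=\lfloor\log_2t_*\rfloor$. Let $\xi^{(r)}_{j,kl}$ equal $\bar x_{jk}\bar x_{jl}$ if this product has level $r$, and zero otherwise.

The level is set by the smaller factor. Hence, for $r\ge1$, the matrix $\boldsymbol\xi_j^{(r)}$ depends only on the coordinates of magnitude at least $2^r$. Let $\psi_a(y)=\max\{-a,\min(y,a)\}$ be the derivative of the Huber loss.

---
**Algorithm 1** Multilevel Robust Covariance Estimation

**given** fixed, possibly overlapping sets $\mathcal I_r$ of $N_r\ge2^{r(4-p)}\varepsilon^{-2}$ sample indices, $a=\varepsilon/\sqrt L$, $\lambda=25\varepsilon\sqrt L$

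**for** $r=0,\dots,J$: $\quad\widetilde\Sigma^{(r)}_{kl}=\sum_{j\in\mathcal I_r}\psi_a\big(\xi^{(r)}_{j,kl}/N_r\big)$

$\widetilde{\boldsymbol\Sigma}=\sum_r\widetilde{\boldsymbol\Sigma}^{(r)}$

**return** $\widehat\Sigma_{kl}=\widetilde\Sigma_{kl}\mathbf 1\{|\widetilde\Sigma_{kl}|>\lambda\}$

---

**Theorem 1** (Accuracy of Algorithm 1). *Under Assumption 2, with probability at least $1-1/(Nd)$,*

$$\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_{\max}\le\lambda\qquad\text{and}\qquad\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F\le50\,\varepsilon\sqrt{sL}.$$

*If every nonzero entry exceeds $2\lambda$ in magnitude, the support is recovered on the same event. Recomputing the selected entries with $a=\varepsilon$ then gives Frobenius error at most $9\varepsilon\sqrt{s/\gamma}$ with probability at least $1-\gamma-1/(Nd)$, for any $\gamma\in(0,1)$.*

For $p\ge4$ and $\varepsilon=N^{-1/2}$, the last bound is the oracle rate.

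## 5 ROBUST SPARSE COVARIANCE ESTIMATION OVER NETWORKS

In the distributed version, each level has its own agents and its own backbone.

---
**Algorithm 2** Multilevel Robust Covariance Estimation over Networks

**given** a root $v$ attaining $\overline{\mathcal C}(\varepsilon)$, and sets $(\mathcal T_r,\mathcal A_r)$ attaining $\mathcal R_v(K(2^r),w(2^r))$

**for** $r=0,\dots,J$:

1. Each agent in $\mathcal A_r$ sends its rounded coordinates of magnitude at least $2^r$, or all of them if $r=0$, to a nearest agent in $\mathcal T_r$.
2. Agents in $\mathcal T_r$ form their contributions to $\widetilde{\boldsymbol\Sigma}^{(r)}$ and add them toward $v$ along a spanning tree of $\mathcal T_r$.

**return** the thresholded sum at $v$

---

**Theorem 2** (Cost of Algorithm 2). *Suppose Assumptions 1 and 2 hold.*

*(a) Algorithm 2 computes the estimator of Theorem 1 in $O((Nd)^3)$ rounds, at cost at most $CL^2\,\overline{\mathcal C}(\varepsilon)$.*

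*(b) For sign-symmetric distributions, a variant has Frobenius error at most $C\varepsilon\sqrt{sL^3}$ with probability at least $1-1/(Nd)$, at cost at most $CL^2\big(\underline{\mathcal C}(\varepsilon)+s\operatorname{diam}\mathcal G\big)$.*

## 6 OPTIMALITY GUARANTEE

Our main result is that neither interaction nor sparsity allows a substantial improvement.

**Theorem 3** (Lower bound on every network). *There is a constant $c>0$, depending only on $p$, with the following property. Suppose that a protocol as in Assumption 1 achieves*

$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F\le c\,\varepsilon\sqrt s/L^2$$

*with probability at least $3/4$ for every distribution in Assumption 2. Then its cost $B$ satisfies*

$$B+1\ge\frac{c\,\underline{\mathcal C}(\varepsilon)}{L^2\log(2mT)}.$$

*The same holds if accuracy and cost are required only for sign-symmetric distributions.*

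When $s=2d$, the hard distributions are Gaussian scale mixtures, and they are Gaussian if $p\ge4$. The answer then takes only $\widetilde O(d)$ bits to write down, so the bound measures the cost of finding it.

**Corollary 1** (Matching bounds). *If $p\ge4$, then on every connected network*

$$\underline{\mathcal C}(\varepsilon)=\overline{\mathcal C}(\varepsilon)=\min_v\mathcal R_v\big(\lceil1/(n\varepsilon^2)\rceil,\,nd\big).$$

*If $\mathcal G$ is vertex-transitive, then $\underline{\mathcal C}=\overline{\mathcal C}$ for every $p>2$. If $N\le d$, the backbone $\mathcal T=\{v\}$ is always optimal.*

Thus, for protocols with polynomially many rounds, Theorems 2 and 3 agree up to powers of $L$ in the cost and the accuracy. For sign-symmetric data they agree on every network and for every $p>2$, apart from the cost $s\operatorname{diam}\mathcal G$ of delivering the answer.

Consider the regime $p\ge4$ and $N\le d$ of Anonymous (n.d.). Apply Theorem 3 with $\varepsilon=CL^{5/2}/\sqrt N$. Up to a factor $O(L^3)$, any protocol with error $O(\sqrt{sL/N})$ costs at least as much as moving the complete datasets of $\Omega(m/L^5)$ agents to one place.

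## 7 EXAMPLES

**Corollary 2** (Explicit rates). *Suppose $n\varepsilon^2<1$.*

*(a) On any network, $c\,\Phi\le\underline{\mathcal C}\le\overline{\mathcal C}\le C\,\Phi\operatorname{diam}\mathcal G$, where*

$$\Phi=\frac d{\varepsilon^2}\min\Big\{1,\frac dn\Big\}^{2-4/\min\{p,4\}}.$$

*(b) On a $D$-dimensional grid with equal sides and $N\le d$, up to constants depending on $p$ and $D$,*

$$\underline{\mathcal C}\asymp\overline{\mathcal C}\asymp\frac{d}{n^{1/D}}\max\Big\{\varepsilon^{-2-\frac2D},\ \varepsilon^{-\frac{p}{(p-2)D}}\Big\}.$$

*The second term is larger exactly when $p<p_c=(4D+4)/(2D+1)$.*

The first term in (b) pays for moving $\varepsilon^{-2}$ typical observations a short distance. The second pays for moving one extreme observation a long distance. For $p_c\le p<4$, heavy tails require polynomially more samples than light tails to reach a given accuracy, but no more bits, up to logarithms. Below $p_c$ they require more of both.

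Table 1: Optimal cost of the centralized rate, up to powers of $L$, when $N\le d$ and $n\varepsilon_N^2\le L^{-C}$.

| Network | $p_c$ | $p\ge4$ | $p_c<p<4$ | $2<p\le p_c$ |
|---|---|---|---|---|
| Polylogarithmic diameter | $2$ | $dN$ | $dN^{2-4/p}$ | not applicable |
| Planar grid | $12/5$ | $d\sqrt m\,N$ | $d\sqrt m\,N^{5/2-6/p}$ | $d\sqrt m$ |
| Line | $8/3$ | $dmN$ | $dmN^{3-8/p}$ | $dm$ |

## 8 CONCLUSION

We have reduced the communication cost of heavy-tailed sparse covariance estimation to a network design problem. Under four moments, the reduction is tight up to logarithms on every graph, and forwarding samples and adding matrices suffice. With fewer moments, different magnitudes should travel different distances, and the geometry of the network decides which magnitude dominates the cost.

## REFERENCES

Acharya, Canonne, Sun & Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

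Anonymous. Distributed estimation of sparse covariance matrix under heavy-tailed data. ICLR submission, n.d.

Avella-Medina, Battey, Fan & Li. Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, 2018.

Awerbuch & Azar. Buy-at-bulk network design. *FOCS*, 1997.

Bar-Yossef, Jayram, Kumar & Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

Bickel & Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.

Braverman, Garg, Ma, Nguyen & Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

Chattopadhyay, Radhakrishnan & Rudra. Topology matters in communication. *FOCS*, 2014.

Chattopadhyay & Rudra. The range of topological effects on communication. *ICALP*, 2015.

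Dagan & Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

Han, Özgür & Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.

Karger & Minkoff. Building Steiner trees with incomplete global knowledge. *FOCS*, 2000.

Ke, Minsker, Ren, Sun & Zhou. User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.*, 2019.

Leighton & Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.

Rahmani, Yassaee & Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

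Swamy & Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 2004.

Tan & Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Xu & Raginsky. Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Trans. Inf. Theory*, 2017.

## A NOTATION

Logarithms are natural unless indicated otherwise. Entropy, relative entropy and total variation distance are $H$, $\mathrm{KL}$ and $\mathrm{TV}$. Constants $c,C>0$ depend at most on $p$. The spectral norm is $\|\cdot\|_2$.

For $Q\subseteq\mathcal V$, let $\partial Q$ be the set of links with exactly one endpoint in $Q$. Let $\Pi_e$ be the complete record of link $e$, including silences, and let $\Pi_Q=(\Pi_e)_{e\in\partial Q}$. For link weights $c_e$, write $c(\partial Q)=\sum_{e\in\partial Q}c_e$.

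## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 1

Fix $(k,l)$ and let $z=\max(|x_k|,|x_l|)$. Then $\mathrm Ez^2\le2$ and $\mathrm Ez^p\le2$. Rounding and truncation give

$$|\mathrm E\bar x_k\bar x_l-\Sigma^\star_{kl}|\le\varepsilon\,\mathrm E(|x_k|+|x_l|)+\mathrm Ez^2\mathbf 1\{z>t_*\}\le2\varepsilon+2t_*^{2-p}=4\varepsilon.$$

Let $Y_j=\sum_{r:\,j\in\mathcal I_r}\xi^{(r)}_{j,kl}/N_r$. At most one term is nonzero, so $\widetilde\Sigma_{kl}=\sum_j\psi_a(Y_j)$. The $Y_j$ are independent, and $\sum_j\mathrm EY_j=\mathrm E\bar x_k\bar x_l$.

On level $r$, the smaller factor is below $2^{r+1}$, and $2^r\le\max(1,z)$. Thus $2^{r(p-4)}(\xi^{(r)})^2\le4\max(z^2,z^p)$. Since the levels are disjoint events,

$$\sum_j\mathrm EY_j^2\le\varepsilon^2\sum_r2^{r(p-4)}\mathrm E(\xi^{(r)})^2\le16\varepsilon^2.\tag{1}$$

Because $|y-\psi_a(y)|\le y^2/(4a)$, clipping adds bias at most $4\varepsilon^2/a=4\varepsilon\sqrt L$. By Bernstein's inequality and (1), with probability at least $1-2e^{-4L}$,

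$$|\widetilde\Sigma_{kl}-\mathrm E\widetilde\Sigma_{kl}|\le\sqrt{128\varepsilon^2L}+\tfrac{16}3aL\le17\varepsilon\sqrt L.$$

Adding the three errors and taking a union bound proves the entrywise claim. On this event, thresholding removes all zero entries and leaves error at most $2\lambda$ on the others. It keeps every entry larger than $2\lambda$.

With $a=\varepsilon$, each entry has bias at most $8\varepsilon$ and variance at most $16\varepsilon^2$. The expected squared error on the true support is at most $80s\varepsilon^2$, and Markov's inequality finishes the proof. $\square$

### B.2 PROOF OF THEOREM 2

(a) Let $\mathcal I_r$ index the samples held by $\mathcal A_r$. We have $t_*/\varepsilon\le N$ and $J+1\le CL$. A coordinate is sent with its sample index and position, using $O(L)$ bits. By Markov's inequality, an agent sends at most $w(2^r)$ coordinates in expectation at level $r$. We route these along a shortest-path forest to $\mathcal T_r$.

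Every summand of $\widetilde\Sigma^{(r)}_{kl}$ is either an integer multiple of $\varepsilon^2/N_r$ or equals $\pm a$. A partial sum is therefore described exactly by two integers of magnitude at most $N^3$. Each backbone link carries $O(Ld^2)$ bits, so level $r$ costs $O(L)\mathcal R_v(K(2^r),w(2^r))$. Summing over $r$ gives the cost. Giving each level and link its own slot of $O(L(Nd+d^2))$ rounds gives the round bound.

(b) Run each level with its own optimal root, at total cost $CL^2\underline{\mathcal C}$. The estimates of Section B.1 also hold for each level separately. With probability at least $1-1/(Nd)$, they give $\|\widetilde{\boldsymbol\Sigma}^{(r)}-\mathrm E\boldsymbol\xi^{(r)}\|_{\max}\le\lambda$ for all $r$.

For $k\ne l$, the variable $\xi^{(r)}_{kl}$ is odd in $x_k$. By sign symmetry, $\mathrm E\boldsymbol\xi^{(r)}$ vanishes off the support of $\boldsymbol\Sigma^\star$. Each root thresholds its matrix at $\lambda$ and sends at most $s$ surviving entries to a common agent. On the above event, their sum is zero off the support and has error at most $2\lambda(J+1)+4\varepsilon$ in every other entry. $\square$

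### B.3 PROOF OF THEOREM 3

The proof has four steps: 1) we bound the information in the output by a sum over nested cuts; 2) we construct such cuts from the gathering cost; 3) we bound what one cut reveals about Gaussian data; 4) we apply these tools to hard distributions.

#### B.3.1 A NESTED DATA PROCESSING INEQUALITY

A *hierarchy* consists of partitions $\mathcal P_1,\dots,\mathcal P_h$ of $\mathcal V$, each refining the next, and a *rank* in $\{1,\dots,h\}$ for each agent. For a cell $Q\in\mathcal P_r$, its *block* $A_Q$ is the set of agents of rank $r$ in $Q$. Cells of different partitions are treated as distinct. The nonempty blocks partition $\mathcal V$.

A cell may contain enough samples to solve the estimation problem. The next result charges its boundary only for the samples in its block.

**Proposition 1.** *Consider a deterministic protocol with a finite-valued output at agent $o$. Under $P_0$, let the agents' inputs $X_i$ be independent. Let $dP_1=\prod_Q\Lambda_Q\,dP_0$, where $\Lambda_Q$ depends only on $X_{A_Q}$, has mean one, and satisfies $|\Lambda_Q-1|\le\eta\le1/(2h)$. Then the laws of the output satisfy*

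$$\mathrm{KL}(P_0^{\rm out}\|P_1^{\rm out})\le41h\Big(h\eta^2+\sum_{Q\not\ni o}\operatorname{Var}\big(\mathrm E[\Lambda_Q\mid\Pi_Q,X_{\mathcal V\setminus A_Q}]\big)\Big),$$

*where expectations and variances are taken under $P_0$.*

*Proof.* Let $\mathcal F_r$ be generated by the output, the records of all links between cells of $\mathcal P_r$, and the inputs of rank greater than $r$. Then $\mathcal F_1\supseteq\dots\supseteq\mathcal F_h$.

Given $\mathcal F_r$, the inputs in different cells of $\mathcal P_r$ are independent. Indeed, prescribed records and a prescribed output occur exactly when each cell, fed its prescribed incoming symbols, produces its prescribed outgoing ones. This is a product event.

For $Q\in\mathcal P_r$, let $g_Q$ be the conditional expectation, given $\mathcal F_r$, of the product of $\Lambda_{Q'}$ over $Q$ and all its descendants. Let $G$ be the product of $g_{Q'}$ over the cells $Q'\in\mathcal P_{r-1}$ inside $Q$, with $G=1$ if $r=1$. Conditional independence and the tower property give

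$$\mathrm EG=1,\qquad g_Q=\mathrm E[\Lambda_QG\mid\mathcal F_r].$$

Put $\varphi(y)=y-1-\log y$, which is convex and nonnegative. Since $G$ and all $g_{Q'}$ have mean one,

$$\mathrm E\varphi(G)=\mathrm E[-\log G]=\sum_{Q'}\mathrm E\varphi(g_{Q'}).\tag{2}$$

Let $\ell=\mathrm E[\Lambda_Q\mid\mathcal F_r]$ and $\bar G=g_Q/\ell$. Jensen's inequality with the conditional weights $\Lambda_Q/\ell$ gives

$$\mathrm E\varphi(\bar G)\le\frac{1+\eta}{1-\eta}\,\mathrm E\varphi(G)\le(1+2/h)\,\mathrm E\varphi(G).\tag{3}$$

We use the identity $\varphi(xy)=\varphi(x)+\varphi(y)+(x-1)(y-1)$. Taking $x=1-u$ shows that

$$u(y-1)\le\varphi(y)+\varphi(1-u)\le\varphi(y)+u^2\qquad\text{for }|u|\le1/2.$$

Apply this with $u=h(\ell-1)$ and $y=\bar G$. The identity then yields

$$\varphi(g_Q)\le(1+1/h)\,\varphi(\bar G)+2h(\ell-1)^2.\tag{4}$$

Let $S_r=\sum_{Q\in\mathcal P_r}\mathrm E\varphi(g_Q)$ and $S_0=0$. By (2), (3) and (4),

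$$S_r\le e^{3/h}S_{r-1}+2h\sum_{Q\in\mathcal P_r}\operatorname{Var}\big(\mathrm E[\Lambda_Q\mid\mathcal F_r]\big).$$

The likelihood ratio on $\mathcal F_h$ is $\prod_{Q\in\mathcal P_h}g_Q$, so $\mathrm{KL}(P_0^{\rm out}\|P_1^{\rm out})\le S_h$.

For the $h$ cells containing $o$, the variance is at most $\eta^2$. For any other cell, $\Pi_Q$ and the inputs outside $Q$ determine the behavior of all agents outside $Q$. Hence $\mathcal F_r\subseteq\sigma(\Pi_Q,X_{\mathcal V\setminus A_Q})$, and passing to the larger field can only increase the variance. Unrolling the recursion and using $2e^3\le41$ proves the claim. $\square$

#### B.3.2 DECOMPOSING THE NETWORK

**Proposition 2.** *Let $2\le K\le m$, $h=\lceil\log_2K\rceil$, $M=d^2/w$ and $\mathcal R=\min_v\mathcal R_v(K,w)$. For any link weights $c_e\ge0$ with total $\mathcal H$, there is a hierarchy such that $|A_Q|<\min(2^r,K)$ for all $Q\in\mathcal P_r$, and*

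$$\sum_{r=1}^h(2^r+M)\sum_{Q\in\mathcal P_r}c(\partial Q)\le96h^3\log(m+1)\,Kd^2\,\frac{\mathcal H}{\mathcal R}.\tag{5}$$

*Proof.* For any $\Delta>0$, there is a partition whose cells have diameter at most $\Delta$ in $\mathcal G$ and whose cut links have weight at most $8\mathcal H\log(m+1)/\Delta$. We recall the ball-growing argument. Put $\alpha=4\log(m+1)/\Delta$. If $\alpha>1$, use singletons. Otherwise, define the volume of a ball as $\mathcal H/m$ plus the weight of its internal links. Grow a ball in the remaining graph until its boundary weight is at most $\alpha$ times its volume, remove it, and repeat. Each growth step multiplies the volume by more than $1+\alpha$, so the radius is at most $2\log(m+1)/\alpha$. The total cut weight is at most $2\alpha\mathcal H$.

Set

$$\beta=\frac{\mathcal R}{6hKd^2},\qquad\Delta_r=\beta(2^r+M).$$

Take such a partition for each $\Delta_r$, and let $\mathcal P_r$ be the common refinement of those with index at least $r$. Its cells have diameter at most $\Delta_r$, and

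$$\sum_{Q\in\mathcal P_r}c(\partial Q)\le16h\mathcal H\log(m+1)/\Delta_r.$$

This gives (5).

Assign ranks in the order $r=1,\dots,h$. For $Q\in\mathcal P_r$, let $W_Q$ be the set of its agents that are still unranked. If $|W_Q|<2^r$, give them rank $r$. Otherwise leave them unranked and call $W_Q$ a *group of order $r$*. Single agents are the groups of order zero. A group of order $r$ has at least $2^r$ members, and each $W_Q$ is a disjoint union of groups of order $r-1$.

It remains to show that $|W_Q|<K$ always holds, since then every agent is ranked by step $h$. Suppose not, and take the smallest $r$ at which this fails. The groups of order $r-1$ have fewer than $K$ members, so some of those in $W_Q$ have a union $W$ with $K\le|W|<2K$.

The groups of order less than $r$ inside $W$ form a tree with root $W$. Choose a representative agent in each node of this tree. Join each representative to that of its parent by a shortest path. For a group of order $j-1$, this path has length at most $\Delta_j$.

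Let $\mathcal T$ consist of the root representative and the paths leaving groups with more than $M$ members. It is connected because sizes do not decrease toward the root. Every agent of $W$ reaches $\mathcal T$ by following the paths of its groups with at most $M$ members. A group of order $j-1$ and size $g\ge2^{j-1}$ therefore contributes at most

$$w\min(g,M)\Delta_j\le\beta w\min(g,M)(2g+M)\le3\beta d^2g$$

to the gathering cost. The total is at most $3\beta d^2h|W|<\mathcal R$. This contradicts the definition of $\mathcal R$. $\square$

#### B.3.3 INFORMATION CARRIED BY ONE CUT

In Sections B.3.3 and B.3.4, constants $C$ do not depend on $c_0$ or $c_1$.

**Proposition 3.** *Let $\nu\ge1$, $\rho=c_0/(L^2\sqrt\nu)$ and $\delta=c_1/L$, where $c_1\le1/12$ and $c_0$ is small enough in terms of $c_1$. Let $\mathbf X$ have $n'\le12L\nu$ independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, with $\|\boldsymbol\Sigma-\mathbf I\|_2\le1/4$. For each signed pair $f=(k,l,\pm)$ with $k<l$, put*

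$$\boldsymbol\Sigma_f=\boldsymbol\Sigma\pm\rho(\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top).$$

*There are functions $\Lambda_f(\mathbf X)$ of mean one such that:*

1. *$|\Lambda_f-1|\le3\delta$;*
2. *the law of $\mathbf X$ reweighted by $\Lambda_f$ is within total variation $1/(100m)$ of $\mathcal N(\mathbf 0,\boldsymbol\Sigma_f)^{\otimes n'}$;*
3. *every finite-valued function $\Pi$ of $\mathbf X$ satisfies*

$$\sum_f\operatorname{Var}(\mathrm E[\Lambda_f\mid\Pi])\le C\rho^2(n'+d+L)H(\Pi)+Cd^2\delta^2/m.$$

*Proof.* Let $\mathbf E=[\mathbf e_k,\mathbf e_l]$ and $\mathbf J=\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The Woodbury identity gives

$$\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma_f^{-1}=\boldsymbol\Sigma^{-1}\mathbf E\mathbf W_f\mathbf E^\top\boldsymbol\Sigma^{-1},\qquad\mathbf W_f=\rho\mathbf J(\mathbf I+\rho\mathbf E^\top\boldsymbol\Sigma^{-1}\mathbf E\mathbf J)^{-1}.$$

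In particular, $\|\mathbf W_f-\rho\mathbf J\|_2\le C\rho^2$. Put $\mathbf V=\mathbf X\boldsymbol\Sigma^{-1}$, and let $z_f$ be $\frac12\operatorname{tr}(\mathbf W_f\mathbf E^\top\mathbf V^\top\mathbf V\mathbf E)$ minus its mean. The exact likelihood ratio is $e^{z_f}/\mathrm Ee^{z_f}$. Define

$$\Lambda_f=e^{\psi_\delta(z_f)}\big/\mathrm Ee^{\psi_\delta(z_f)}\in[e^{-2\delta},e^{2\delta}].$$

This proves the first claim.

The variable $z_f$ is a combination of $2n'$ independent centered $\chi^2_1$ variables with coefficients at most $C\rho$ in magnitude. Hence $\log\mathrm Ee^{uz_f}\le Cu^2\rho^2n'$ for $|u|\le1/(C\rho)$. Taking $u=\pm L^2/\sqrt{c_0}$ gives

$$\mathrm P(|z_f|>\delta)\le2\exp\big(-(c_1/\sqrt{c_0}-Cc_0)L\big).$$

Since $\mathrm Ee^{z_f}\ge1$, the $L^1$ distance between the two likelihood ratios is at most

$$2\,\mathrm E|e^{z_f}-e^{\psi_\delta(z_f)}|\le2\,\mathrm E\big[e^{|z_f|}\mathbf 1\{|z_f|>\delta\}\big]\le C\,\mathrm P(|z_f|>\delta)^{1/2}.$$

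For small $c_0$, this proves the second claim.

For the third, let $\mathbf V_k$ denote the columns of $\mathbf V$, and consider the convex set

$$\mathcal K=\big\{\mathbf V:\|\mathbf V\|_2^2\le C(n'+d+L),\ \max_k\|\mathbf V_k\|^2\le C(n'+L)\big\}.$$

The standard Gaussian norm bounds give $\mathrm P(\mathbf V\notin\mathcal K)\le1/m$ for large $C$. For $\mathbf V,\mathbf V'\in\mathcal K$,

$$\begin{aligned}\sum_f|z_f(\mathbf V)-z_f(\mathbf V')|^2&\le C\rho^2\|\mathbf V^\top\mathbf V-\mathbf V'^\top\mathbf V'\|_F^2+C\rho^4d\sum_k\big(\|\mathbf V_k\|^2-\|\mathbf V'_k\|^2\big)^2\\&\le C\rho^2(n'+d+L)\|\mathbf V-\mathbf V'\|_F^2,\end{aligned}$$

where we used $\rho^2(n'+L)\le1$.

Let $F$ be the vector $(\Lambda_f)_f$ evaluated at the Euclidean projection of $\mathbf V$ onto $\mathcal K$. Then $F$ is a $\varkappa$-Lipschitz function of a standard Gaussian matrix, with $\varkappa^2\le C\rho^2(n'+d+L)$. Gaussian concentration gives $\mathrm Ee^{\langle\mathbf u,F-\mathrm EF\rangle}\le e^{\varkappa^2\|\mathbf u\|^2/2}$ for every $\mathbf u$. Apply Jensen's inequality on the event $\{\Pi=\pi\}$ and optimize over $\mathbf u$ to obtain

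$$\|\mathrm E[F\mid\Pi=\pi]-\mathrm EF\|^2\le2\varkappa^2\log\frac1{\mathrm P(\Pi=\pi)}.$$

Averaging gives $\sum_f\operatorname{Var}(\mathrm E[F_f\mid\Pi])\le2\varkappa^2H(\Pi)$. Since $\sum_f\mathrm E(\Lambda_f-F_f)^2\le36d^2\delta^2/m$, the third claim follows. $\square$

#### B.3.4 THE HARD DISTRIBUTIONS

Fix $t\in[1,t_*]$ with $K=K(t)\ge2$, since the gathering cost is zero when $K=1$. Put

$$q=t^{-p},\qquad w=w(t),\qquad\nu=qnK,\qquad\mathcal R=\min_v\mathcal R_v(K,w).$$

Then

$$1\le t^{4-2p}\varepsilon^{-2}\le\nu\le2t^{4-2p}\varepsilon^{-2}.\tag{6}$$

Given a prior on admissible distributions, let $c_e=H(\Pi_e)$ under the resulting mixture, and let $\mathcal H=\sum_ec_e$. The records contain at most $m^2T$ ternary symbols. Compare each with the distribution that gives probability $1/(4m^2T)$ to each bit value and the rest to silence. Since entropy is at most cross-entropy,

$$\mathcal H\le B\log(4m^2T)+1.$$

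It therefore suffices to find a prior on sign-symmetric distributions for which

$$\mathcal H\ge c\,\mathcal R/L^2.\tag{7}$$

Taking the supremum over $t$ then proves the theorem. Let $o$ be the output agent.

**Case 1: $s\le404\,d\nu$.**

*The prior.* Put $b=\lfloor(s-d)/2\rfloor$, so that $s/8\le b\le\binom d2$. Choose $b$ disjoint lists of $g=\lfloor\binom d2/b\rfloor$ coordinate pairs. Then $bg\ge d(d-1)/4$.

Independently for each list $j$, draw a uniform signed pair $f_j$ from it and a fair bit $\omega_j$. Let $\boldsymbol\Theta$ be the symmetric matrix with the sign of $f_j$ at its position whenever $\omega_j=1$, and zeros elsewhere. With $\rho$ as in Proposition 3, define

$$\mathbf x=\sigma t\,\zeta\,\mathbf y,\qquad\zeta\sim\mathrm{Bernoulli}(q),\qquad\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I+\rho\boldsymbol\Theta),$$

where $\zeta$ and $\mathbf y$ are independent and $\sigma^{-p}=\mathrm E|\mathcal N(0,1)|^p$.

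Whenever $\rho\|\boldsymbol\Theta\|_2\le1/2$, this distribution satisfies Assumption 2 and is sign-symmetric. By (6), its nonzero off-diagonal covariances have magnitude

$$\mu=\sigma^2t^{2-p}\rho\ge\sigma^2c_0\varepsilon/(\sqrt2L^2).$$

Call $\boldsymbol\Theta$ *good* if $\rho\|\boldsymbol\Theta\|_2\le1/4$. It is a sum of independent centered matrices of norm at most one, whose second moments sum to a matrix of norm $V\le(d-1)/(2g)\le404\nu$. The matrix Bernstein inequality (Tropp, 2012) states that

$$\mathrm P(\|\boldsymbol\Theta\|_2>u)\le2d\exp\big(-u^2/(2V+2u/3)\big).$$

So $\boldsymbol\Theta$ is good with probability at least $0.995$ when $c_0$ is small. Define $c_e$ using the prior conditioned on goodness, and take the hierarchy of Proposition 2 for these weights. Expectations below use the unconditioned prior.

*Accuracy forces distinguishability.* Let $\boldsymbol\Gamma$ be the binary matrix indicating the entries with $|\widehat\Sigma_{kl}|>\mu/2$. Guess $\omega_j$ by the entry of $\boldsymbol\Gamma$ at $f_j$. If the constant in Theorem 3 is small enough, a successful run has squared error at most $\mu^2b/40$. It then makes at most $b/10$ wrong guesses. Under every admissible distribution, the average error probability is thus at most $0.35$.

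Choose $j$ uniformly. Let $\boldsymbol\Theta^0$ and $\boldsymbol\Theta^1$ be obtained by setting $\omega_j$ to $0$ and $1$. Let $\tau$ be the total variation distance between the two resulting laws of $\boldsymbol\Gamma$. The matrix $\boldsymbol\Theta^0$ is good with probability at least $0.99$, and then both matrices are admissible. A test between them errs with average probability at least $(1-\tau)/2$. Hence

$$\mathrm E\big[\tau\,\mathbf 1\{\boldsymbol\Theta^0\text{ good}\}\big]\ge0.29.\tag{8}$$

Given $j$, the law of $\boldsymbol\Theta^0$ is at most twice that of $\boldsymbol\Theta$, and $f_j$ is independent of $\boldsymbol\Theta^0$. Therefore every function $\Psi\ge0$ satisfies

$$\mathrm E\Psi(\boldsymbol\Theta^0,f_j)\le\frac4{d(d-1)}\,\mathrm E\sum_f\Psi(\boldsymbol\Theta,f).\tag{9}$$

*Distinguishability forces communication.* Condition on the shared randomness and on the variables $\zeta$ of all samples. Their law does not depend on $\boldsymbol\Theta$. The protocol is now deterministic, and its inputs are independent Gaussian vectors.

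Let $n_Q$ count the samples in block $A_Q$ with $\zeta=1$. By a Chernoff bound, with probability at least $0.99$, all nonempty blocks satisfy

$$n_Q\le2qn|A_Q|+10L\le12L\nu.\tag{10}$$

Suppose that (10) holds and $\boldsymbol\Theta^0$ is good. In each block, replace the likelihood ratio of $\boldsymbol\Theta^1$ to $\boldsymbol\Theta^0$ by the function $\Lambda_{f_j}$ from Proposition 3. This changes the input law by at most $0.01$ in total variation.

Let $\mathsf K$ be the relative entropy from the law of $\boldsymbol\Gamma$ under $\boldsymbol\Theta^0$ to its law under this modified alternative. Set $\mathsf K=0$ if (10) fails or $\boldsymbol\Theta^0$ is not good. By (8), Pinsker's inequality and Jensen's inequality,

$$\mathrm E\mathsf K\ge2(0.27)^2>0.14.\tag{11}$$

Since $h\le2L$, Proposition 1 applies with $\eta=3\delta$. Use (9) to replace $f_j$ by a sum over all signed pairs. For each nonempty block, fix the inputs outside it, so that $\Pi_Q$ is a function of its own Gaussian vectors. Now apply the third claim of Proposition 3. Conditioning reduces entropy, so the resulting entropies, restricted to good $\boldsymbol\Theta$, average to at most $c(\partial Q)$. There are at most $m$ nonempty blocks. We obtain

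$$\mathrm E\mathsf K\le Ch^2\delta^2+\frac{Ch\rho^2}{d^2}\sum_Q\big(qn|A_Q|+d+L\big)\,c(\partial Q).$$

Here $M=d/(qn)$, so $qn|A_Q|+d+L\le2Lqn(2^r+M)$ for $Q\in\mathcal P_r$. By (5) and $\rho^2qnK=c_0^2/L^4$,

$$\mathrm E\mathsf K\le Cc_1^2+Cc_0^2L^2\,\mathcal H/\mathcal R.$$

Choose $c_1$ so that $Cc_1^2\le0.07$, then choose $c_0$, and finally the constant in Theorem 3. Comparison with (11) proves (7).

**Case 2: $s>404\,d\nu$.** In this range the answer itself is expensive to transport.

Let $\kappa$ be the largest power of two with $2\kappa\le s/d$. Put $u=\lceil100\nu\rceil$ and $g=\lfloor d/(2\kappa)\rfloor$. Then $u\le101\nu\le\kappa$ and $g\kappa\ge d/4$. Let $\mathbf H$ consist of $u$ columns of a $\kappa\times\kappa$ Hadamard matrix. Draw $\boldsymbol\Omega_1,\dots,\boldsymbol\Omega_g$ independently and uniformly from $\{\pm1\}^{\kappa\times u}$. They contain $b=g\kappa u\ge25d\nu$ unknown signs.

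To draw a sample, choose independently $\zeta\sim\mathrm{Bernoulli}(q)$, a uniform column index $\iota$, and uniform signs $\chi_1,\dots,\chi_g$. The $j$th segment of $2\kappa$ coordinates is

$$t\zeta\chi_j\,(\mathbf H\mathbf e_\iota,\ \boldsymbol\Omega_j\mathbf e_\iota).$$

The remaining coordinates are zero. Assumption 2 holds because $qt^p=1$ and $2\kappa d\le s$. The law is sign-symmetric because two uncorrelated uniform signs are independent.

The covariance contains the submatrices $(t^{2-p}/u)\mathbf H\boldsymbol\Omega_j^\top$. Multiply their estimates by $u\mathbf H^\top/(t^{2-p}\kappa)$ and take signs. The number of wrong signs is at most

$$\frac{u^2}{t^{4-2p}\kappa}\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F^2.$$

By (6) and $s<4d\kappa$, this is at most $b/10$ on a successful run, if the constant in Theorem 3 is small. The average error probability is again at most $0.35$. By Fano's inequality for independent bits, the decoded signs carry at least $0.045b$ nats of information about the true ones.

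Let $S$ be a ball around $o$ with fewer than $K$ agents. Condition on the shared randomness and on all $\zeta$, $\iota$ and $\chi_j$, which are independent of the unknown signs. The output is determined by $\Pi_S$ and the columns observed inside $S$. At most $\nu\le u/100$ column indices are observed there in expectation. Hence

$$c(\partial S)\ge H(\Pi_S)\ge0.045b-0.01b\log2\ge0.03b.$$

Let $\varrho$ be the least radius at which the ball around $o$ contains $K$ agents. The balls of radii $0,\dots,\varrho-1$ have disjoint boundaries. Also $\mathcal R\le wK\varrho=d\nu\varrho$. Therefore $\mathcal H\ge0.03b\varrho\ge0.75\mathcal R$, which proves (7). $\square$

### B.4 PROOF OF COROLLARY 1

The function $\mathcal R_v$ is nondecreasing in both arguments. For $p\ge4$, both $K(t)$ and $w(t)$ are nonincreasing, so the supremum is attained at $t=1$ for every $v$. On a vertex-transitive graph, $\mathcal R_v$ does not depend on $v$.

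If $N\le d$, then $w(t)K(t)\le d^2$. Since $\operatorname{dist}(i,v)\le\operatorname{dist}(i,\mathcal T)+|\mathcal T|-1$, replacing $\mathcal T$ by $\{v\}$ does not increase the cost. $\square$

### B.5 PROOF OF COROLLARY 2

For $p\ge4$, only $t=1$ matters. For $p<4$, we have $K(t)\ge2$ throughout. At all relevant $t$, therefore, $K(t)-1\asymp K(t)\asymp t^{4-p}/(n\varepsilon^2)$.

(a) At least $K-|\mathcal T|$ of the selected agents lie outside the backbone, so $\mathcal R_v(K,w)\ge(K-1)\min(w,d^2)$. Taking $\mathcal T=\{v\}$, or a connected set of $K$ agents, matches this within a factor $\operatorname{diam}\mathcal G$. It remains to maximize

$$\varepsilon^{-2}\min\{d\,t^{4-2p},\ d^2t^{4-p}/n\}.$$

For $p<4$, the maximum is at $t^p=\max(1,n/d)$. This value is admissible because $n<\varepsilon^{-2}\le t_*^p$. Substitution gives $\Phi$, as does $t=1$ for $p\ge4$.

(b) On the grid, the distances from any vertex to its $K\ge2$ nearest agents sum to order $K^{1+1/D}$. By Corollary 1, $\mathcal R_v(K(t),w(t))\asymp w(t)K(t)^{1+1/D}$. Up to constants this is a power of $t$, so it is largest at an endpoint. The values at $t=1$ and $t=t_*$ are the two stated terms. The second is larger exactly when $p/(p-2)>2D+2$. $\square$

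## C DISCUSSION

**Irregular networks below four moments.** For $p<4$ without sign symmetry, our bounds can differ when different magnitudes are best gathered in different parts of the network. The matrices of the individual levels may then be dense even though their sum is sparse, so they cannot be thresholded separately. We have not determined the optimal cost in this case. We have also not optimized the logarithmic factors.

**Silence.** Free silence only strengthens the lower bound. If every scheduled message must state its length, Algorithm 2 uses $O(mL^2)$ additional bits. This is absorbed when $N\le d$ and $\overline{\mathcal C}>0$, because (6) then gives $\overline{\mathcal C}\ge d/2$.

**Consensus and positivity.** Broadcasting the sparse estimate to all agents takes $\widetilde O(sm)$ further bits. Each agent may then project it onto the positive semidefinite cone without increasing the Frobenius error.

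**Privacy.** Algorithm 2 transmits rounded coordinates of individual samples and offers no privacy guarantee. Theorem 3 applies equally to protocols that do offer one.
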